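# On the Exponential Cost of Feature Learning in a CNN for Distributions with Orthogonal Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized convolutional network trained from a small initialization is expected to learn detectors for the patterns that determine the label, and to ignore patterns that are uncorrelated with it. We prove that this can require exponentially many channels. We study a max-pooling network trained with stochastic gradient descent (SGD) on images made of $d$ orthogonal patterns, with $r$ discriminative patterns per class. The task is noiseless and linearly separable, and two channels solve it. We show that the worst-case width and training time of SGD are both $\binom dr^{\Theta(1)}$, and that for fixed $r$ the critical width is $\Theta(d^r)$. Below the threshold, the test error stays at least $1/4$ forever, with unlimited data and any batch size. Every channel ends up detecting a spurious pattern, although each spurious pattern is exactly uncorrelated with the label. With a larger, lazy initialization, the same network and algorithm learn every such task with polynomial width and time. Feature learning is therefore exponentially less efficient here than lazy training.

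## 1 Introduction

Convolutional neural networks (CNNs) with max-pooling are built to detect patterns. A common explanation of their success has two parts. Gradient methods turn the filters into detectors of informative patterns, and overparameterization lets them do so despite non-convexity. The regime in which filters move substantially, called feature learning, is usually considered more powerful than the lazy regime, in which they barely move.

Brutzkus & Globerson (2020) proposed the orthogonal patterns problem to test this explanation. Each image contains one pattern that reveals its class, among spurious patterns that may occur in both classes. They observed that SGD builds strong detectors only for patterns whose frequency differs between the classes, and called this the Pattern Statistics Inductive Bias (PSI). Assuming PSI, they proved a polynomial sample complexity bound when the spurious patterns are uncorrelated with the label.

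Their model allows a set of discriminative patterns per class, since an object can have many appearances. Their analysis takes each set to be a singleton. This leaves the main question about the model open: does SGD learn it efficiently?

We show that it does not, and we determine the cost. Let $d$ be the filter dimension, $r$ the number of discriminative patterns per class, and $\Lambda=\binom dr$.

* **Lower bound.** There is a distribution with uncorrelated spurious patterns on which SGD from a small initialization never learns if the width is at most $\Lambda^c$. At every width it needs $\Lambda^c$ steps to reach small loss (Theorem 5.1). Here $c>0$ is an absolute constant.
* **Matching upper bound.** Width $O(\Lambda)$ suffices for every distribution (Theorem 6.1). For each fixed $r$, the order $d^r$ is necessary (Theorem 5.2).
* **Separation from lazy training.** Increasing only the initialization scale makes the width and time polynomial in $d$ for all $r$ (Theorem 7.1). For $r$ proportional to $d$ the gap is $e^{\Omega(d)}$.

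The lower bound is the main result. It comes from a mechanism that we call *pattern masking*. Max-pooling causes certain pairs of uncorrelated patterns to grow together in almost every filter. They overtake the discriminative patterns, which then receive no gradient. We follow the discrete stochastic dynamics from random initialization and show that, for the hinge loss, they enter a region that no sequence of training examples can leave.

## 2 Related Work

Existing guarantees for this model use one discriminative pattern per class. Brutzkus & Globerson (2020) prove an $O(d^2\log d)$ sample complexity bound conditional on PSI, and prove PSI for two training points. Brutzkus & Globerson (2021) obtain an $O(d)$ bound for layerwise training, using filters that are "lucky" at initialization. Yu et al. (2019) analyze a related model with a linear loss. In their multi-pattern extension, an image contains both key patterns of its class. Xiang & Chakraborty (2026) prove convergence from small initialization for sum-pooling, when the signal patches of each class lie in a narrow cone.

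Many works show that learned features can be far more efficient than fixed ones (Yehudai & Shamir, 2019; Daniely & Malach, 2020; Barzilai, 2026). In the other direction, Petrini et al. (2022) find slower polynomial learning curves for feature learning, and Yeom et al. (2026) study errors caused by excessive alignment.

The closest negative result is that of Boursier & Flammarion (2025). They give a three-point regression problem on which gradient flow from a small initialization fails to fit a fully connected ReLU network of any width. So it is known that small initialization can trap a wide network. Our results concern separable classification, allow gradient noise and unlimited samples, and determine the cost with matching bounds. We are not aware of an earlier exponential separation in favor of lazy training on a linearly separable classification problem.

The idea that one feature can deprive another of gradient is known as gradient starvation (Pezeshki et al., 2021). LaBonte & Muthukumar (2026) prove such an effect for a linear shortcut that competes with an XOR signal. There the harmful feature is correlated with the label. Here the true rule is linear, and each harmful feature is uncorrelated with the label.

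Our two upper bounds adapt known arguments: the perceptron proof (Novikoff, 1962; Brutzkus et al., 2018), lucky filters (Brutzkus & Globerson, 2021), and the margin analysis of lazy training (Ji & Telgarsky, 2020). The lower bound uses exponential drift estimates in the style of Hajek (1982).

## 3 The Orthogonal Patterns Problem

**Data Generating Distribution:** Let $\mathcal P$ be an orthonormal basis of $\mathbb R^d$. It is split into positive patterns $\mathcal P_+$, negative patterns $\mathcal P_-$ and a nonempty set of spurious patterns $\mathcal P_s$, with $|\mathcal P_+|=|\mathcal P_-|=r$. An image has $n<d$ patches. If its label is $y=1$, one patch is in $\mathcal P_+$ and the others are in $\mathcal P_s$. For $y=-1$ we use $\mathcal P_-$ in place of $\mathcal P_+$. Spurious patterns may repeat within an image, as in Brutzkus & Globerson (2021).

The network below sees only which patterns occur, so we identify an image $x$ with its set of patterns. Its *background* is $x\cap\mathcal P_s$. Every distribution on such images is linearly separable: place $\sum_{p\in\mathcal P_+}p-\sum_{p\in\mathcal P_-}p$ at each position. The perceptron therefore makes at most $2rn^2$ mistakes.

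**Neural Architecture:** For a filter $v\in\mathbb R^d$, call $v[p]=v\cdot p$ the *weight* of $p$, and let $f(v,x)=\max\{0,\max_{p\in x}v[p]\}$. We use the network of Brutzkus & Globerson (2020), whose last layer is fixed:

$$N_W(x)=\sum_{i=1}^k\Big[f(w^{(i)},x)-f(u^{(i)},x)\Big].$$

We call $k$ the width. Width one suffices, with $w=\sum_{p\in\mathcal P_+}p$ and $u=\sum_{p\in\mathcal P_-}p$.

A filter ranks the patterns by weight, with ties broken in a fixed order. It *selects* the highest ranked pattern of $x$ if that pattern has positive weight. We write $\mathrm{sel}(v,x)$ for the selected pattern, and set $\mathrm{sel}(v,x)=0$ if there is none.

**Training Algorithm:** The initial weights are independent $\mathcal N(0,\sigma_g^2)$ variables with $\sigma_g>0$. The loss $\ell$ is the hinge loss $\max\{0,1-z\}$ or the logistic loss $\log(1+e^{-z})$. Let $g=-\ell'$, with $g(z)=\mathbb 1\{z<1\}$ for the hinge loss. In both cases

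$$g \text{ is nonincreasing},\qquad 0\le g\le1,\qquad g_0:=g(0)\ge\tfrac12,\qquad |g(z)-g_0|\le|z|.\tag{1}$$

The batch at step $t$ is a probability vector $\mu_t$ on images. Writing $N_t=N_{W_t}$ and $\lambda_t(x)=\mu_t(x)\,g(yN_t(x))$, the update is

$$w_{t+1}=w_t+\eta\sum_x\lambda_t(x)\,y\,\mathrm{sel}(w_t,x),\qquad u_{t+1}=u_t-\eta\sum_x\lambda_t(x)\,y\,\mathrm{sel}(u_t,x).$$

We say that SGD *samples from $Q$* if the $\mu_t$ have mean $Q$ and are independent of each other and of $W_0$. This covers single examples, minibatches of any size and full-batch gradient descent. The distribution $Q$ may be the data distribution or the empirical distribution of a training set. The test error is $\mathbb P(yN_W(x)\le0)$.

Our *small initialization* regime is $\eta,\sigma_g\le 1/(kd)$. Its dependence on $k$ is the mean-field scaling, and it contains the settings of the synthetic experiments of Brutzkus & Globerson (2020). The lazy scaling has $\sigma_g$ of order $k^{-1/2}$ (Chizat et al., 2019).

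**Detectors and Pattern Bias:** A filter *detects* $p\in\mathcal P_+$ if the weight of $p$ is positive and is the largest in $\mathcal P_+\cup\mathcal P_s$. The definition for $\mathcal P_-$ is analogous. A spurious pattern $p$ is *unbiased* if $\mathbb E[y\mathbb 1\{p\in x\}]=0$.

## 4 Pattern Masking

We first define the distribution $\mathcal D^*$ used in the lower bounds. Choose disjoint blocks $A_1,A_2,B_1,B_2\subset\mathcal P_s$, each of size $b=\lfloor(d-2r)/4\rfloor$. Let $A=A_1\cup A_2$ and $B=B_1\cup B_2$. Draw a uniform label. Then independently draw a uniform discriminative pattern of that class and one of its four backgrounds, also uniformly:

| Label | Easy backgrounds | Hard backgrounds |
|---|---|---|
| $+1$ | $A_1$ or $A_2$ | $A_1\cup B$ or $A_2\cup B$ |
| $-1$ | $B_1$ or $B_2$ | $B_1\cup A$ or $B_2\cup A$ |

We take $n=3b+1$ and repeat each pattern of an easy background three times. Thus $\mathcal D^*$ is uniform on $8r$ images. Each block occurs in exactly half of the images of each class, so all spurious patterns are unbiased.

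Call a distribution on these images *balanced* if each has probability $(1\pm10^{-4})/(8r)$. The distribution $\mathcal D^*$ is balanced. By Chernoff's bound, so is the empirical distribution of $m$ samples, with probability $1-\delta$, once $m$ exceeds a constant times $r\log(2r/\delta)$.

**Definition 4.1.** *A filter $w$ is $G$-masked if there are $q_1\in A_1$ and $q_2\in A_2$ such that*

$$\max\{0,w[p]\}+G\eta\ \le\ w[q_j]\ \le\ \frac1{1000k}\qquad\text{for } j=1,2\text{ and all }p\notin\{q_1,q_2\}.$$

*For a filter $u$, replace $A_1,A_2$ by $B_1,B_2$.*

A masked $w$ responds to a hard negative image at least as strongly as to a hard positive one, because the negative image contains both $q_1$ and $q_2$. A masked $u$ does the reverse. A network whose filters are all masked therefore misclassifies all the hard images of at least one class.

Here is an *informal* explanation of why masks form. Consider a filter $w$ early in training, and suppose that its best pattern in $A_1$ outranks its best pattern in $A_2$. The block $A_2$ is unbiased because its occurrences in positive images are matched by occurrences in negative images. However, these negative images also contain $A_1$, so max-pooling never sends their gradient to $A_2$. The trailing block receives only positive updates. When it takes the lead, the roles switch.

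Both blocks thus grow at a constant rate, while each discriminative pattern grows at rate $O(1/r)$. To stop this, a filter must start with a constant fraction of $\mathcal P_+$ near the top of its ranking. That has probability $(r/d)^{\Omega(r)}$.

## 5 Lower Bound and Relation to PSI

**Theorem 5.1.** *There are absolute constants $c,C>0$ for which the following holds. Let $r\ge C$, $d\ge Cr$, $K=\binom dr^c$ and $\eta,\sigma_g\le1/(kd)$. Let SGD sample from a balanced distribution, and test on $\mathcal D^*$.*

1. *Suppose that $k\le K$ and the loss is the hinge loss. With probability at least $1-1/K$, for all $t\ge1/(k\eta)$, the test error is at least $1/4$ and no filter detects a discriminative pattern.*
2. *Let $k$ be arbitrary, and use either loss. With probability at least $1-1/K$, the test loss is at least $\ell(0)/3$ for all $t\le K/(k\eta)$. On the same event, $\mathbb P_{\mathcal D^*}(yN_t(x)\le1/K)\ge1/4$ for all $1/(k\eta)\le t\le K/(k\eta)$.*

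The proof is in Section A and has three stages. First, a drift argument shows that each filter becomes masked except with probability $\Lambda^{-\Omega(1)}$. Second, all masked filters follow one four-dimensional process, with an error that does not grow in time. The masks survive as long as this process stays above a fixed level, which it does for exponentially many steps. Third, for the hinge loss the process enters an invariant set.

For fixed $r$ we obtain the exact power of $d$, with a failure probability that depends only on $r$.

**Theorem 5.2.** *For every $r\ge1$ there are $c_r,d_r>0$ for which the following holds. Let $d\ge d_r$, $k\le c_rd^r$, $\eta\le1/(kd)$ and $\sigma_g\le\eta/d$. Let SGD use the hinge loss and one example per step, sampled from a balanced distribution. With probability at least $c_r$, for all $t\ge 1/(k\eta)$, the test error on $\mathcal D^*$ is at least $1/4$ and no filter detects a discriminative pattern.*

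The proof is in Section B.

**Relation to PSI:** PSI bounds the ratio between the total response of the detectors of a spurious pattern and that of the detectors of a discriminative pattern. For unbiased patterns it requires this ratio to vanish as the training set grows. In Theorem 5.1(1) the denominator is zero for every discriminative pattern. Hence PSI does not extend to general $r$ at polynomial width, with any constants.

Brutzkus & Globerson (2020) construct networks without discriminative detectors to prove their VC dimension bound, and argue that SGD avoids such networks. On $\mathcal D^*$, SGD produces them. The failure is one of optimization, since the training error also stays bounded away from zero. It does not contradict their experiments, which use $r=1$ and other distributions.

## 6 Sufficient Overparameterization Implies Good Generalization

We now match the lower bounds. For the hinge loss, define the cost of step $t$ by

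$$\mathrm{cost}_t=\sum_x\mu_t(x)\Big[\ell(yN_t(x))+\mathbb 1\{yN_t(x)<1\}\Big].$$

**Theorem 6.1.** *Let $\delta\in(0,1)$, $\Lambda=\binom dr$, $k\ge16\Lambda\log(4/\delta)$, $\eta\le1/k$ and $\sigma_g\le1/(kd)$. With probability at least $1-\delta$ over $W_0$, SGD with the hinge loss satisfies, for every sequence of batches,*

$$\sum_{t\ge0}\mathrm{cost}_t\le\frac{80\,r\Lambda}{k\eta}.$$

The proof is in Section C. It uses the filters that initially rank all $r$ patterns of their class above all other patterns.

Fix such an initialization, and let SGD sample from any data distribution. The conditional mean of $\mathrm{cost}_t$ is at least the test loss. So a uniformly chosen iterate among the first $T$ has expected test loss, and hence expected test error, at most $80r\Lambda/(k\eta T)$. There are finitely many images, so the test loss is almost surely zero from some time on.

Together with Section 5, this shows that the worst-case width and the worst-case training time, measured in units of $1/(k\eta)$, are both $\Lambda^{\Theta(1)}$. In the regime of Theorem 5.2, for fixed $r$ and fixed $\delta<c_r$, the width needed to succeed with probability $1-\delta$ is $\Theta(d^r)$.

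## 7 Lazy Training Avoids Masking

Masking requires filters to change their rankings. When the initialization is large, most rankings never change.

**Theorem 7.1.** *There is an absolute constant $C'$ for which the following holds for every $r$. Let $k\ge C'd^{17}$, $\eta\le1/k$ and $\sigma_g=1/\sqrt{kd}$. With probability at least $1-e^{-d}$ over $W_0$, SGD with the hinge loss satisfies, for every sequence of batches,*

$$\sum_{t\ge0}\mathrm{cost}_t\le\frac{2048\,d^3}{k\eta}.$$

The proof is in Section D. We have not optimized the polynomial. Taking $r=\lfloor d/C\rfloor$ in Theorems 5.1 and 7.1 gives the separation.

**Corollary 7.2.** *There is an absolute $c'>0$ such that the following holds for large $d$ and $r=\lfloor d/C\rfloor$. Let $k\ge C'd^{17}$ and $\eta=1/(kd)$, and let SGD with the hinge loss sample from $\mathcal D^*$. Each statement below holds with probability $1-e^{-\Omega(d)}$.*

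* *If $\sigma_g=1/\sqrt{kd}$, a random iterate among the first $O(d^4/\varepsilon)$ has expected test loss at most $\varepsilon$.*
* *If $\sigma_g\le1/(kd)$, the test loss is at least $1/3$ for $e^{c'd}$ steps. If also $k\le e^{c'd}$, the test error is at least $1/4$ at every step $t\ge d$.*

## 8 Conclusions

For a max-pooling network trained from a small initialization, each additional discriminative pattern per class multiplies the worst-case width by roughly $d$, as long as $r$ is fixed. With many patterns the cost is exponential. The cause is feature learning itself: the discriminative patterns are visible at initialization, and training hides them behind patterns that are individually uninformative.

Our lower bounds assume a fixed last layer and $\eta\le1/(kd)$, and their constants are far from optimal. We leave open whether larger steps or a trained last layer remove masking, and at which initialization scale the transition occurs.

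## A Proof of Theorem 5.1

### A.1 Notations

In Sections A and B we measure all weights in units of $\eta$. Put $\kappa=1/(k\eta)\ge d$. We may assume that $\kappa$ exceeds any given absolute constant. In these units

$$N_t(x)=\frac1{\kappa k}\sum_{i=1}^k\Big[f(w_t^{(i)},x)-f(u_t^{(i)},x)\Big],$$

and the initial weights have standard deviation at most $\kappa/d$. Since $\sum_x\lambda_t(x)\le1$, a step changes each weight by at most $1$. Definition 4.1 becomes

$$\max\{0,w[p]\}+G\le w[q_j]\le\kappa/1000.$$

The *leader* of a block is its highest ranked pattern. Every image contains all of a block or none of it. Hence, within a block, only the weight of the leader can change in a step.

We write $\mathbb E_t$ for expectation given $W_0,\mu_0,\dots,\mu_{t-1}$. Fix $\epsilon=10^{-4}$ and $\gamma=10^{-3}$. We will use

$$e^{-\gamma z}\le1-\gamma z+\gamma^2\qquad(|z|\le1).\tag{2}$$

Exchanging the labels, $A$ with $B$, and $w$ with $u$ preserves all our assumptions. It therefore suffices to prove statements about single filters for $w$.

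Let $L=r\log(d/r)$. For $d\ge er$ we have

$$e^L\le\Lambda\le e^{2L},\qquad L\le\sqrt{rd}\le\kappa,\qquad \log d\le L(1+\log r)/r.$$

Call a probability *negligible* if it is at most $e^{-c''L}$ for an absolute $c''>0$, once $C$ is large enough. By the last inequality, a sum of $O(d)$ such probabilities is negligible.

### A.2 Auxiliary Lemmas

The first lemma shows that masks form.

**Lemma A.1.** *Under the assumptions of Theorem 5.1, let $t_0=\lceil\epsilon\kappa\rceil$. Each given filter is $(t_0/100)$-masked at time $t_0$, except with negligible probability.*

*Proof.* Fix a filter $w$ and let $\rho=\epsilon t_0$.

**Initialization.** For any filter $v$, the variable $Y=d\|v_0\|_\infty/\kappa$ satisfies $\mathbb Ee^Y\le4d$. Here $\|v\|_\infty=\max_p|v[p]|$. By Jensen's inequality the same bound holds for an average of such variables. By Markov's inequality, except with probability $12de^{-\epsilon^2d}$:

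(a) $\|w_0\|_\infty\le\rho$, and the averages of $\|w_0^{(i)}\|_\infty$ and of $\|u_0^{(i)}\|_\infty$ over $i$ are at most $\rho$.

Let $q=\sqrt{r/d}$, and choose $\theta>0$ with $\mathbb P(w_0[p]>\theta)=q$. Since $b\ge d/5$, Chernoff's bound shows that except with probability $2e^{-qb/8}\le2e^{-L/40}$:

(b) Each of $A_1,A_2$ has at least $qb/2\ge L/10$ patterns of initial weight above $\theta$.

Let $V=\{p\in\mathcal P_+:w_0[p]>\theta\}$. By the binomial tail bound, except with probability $(100eq)^{r/100}$:

(c) $|V|\le r/100$.

These failure probabilities are negligible. Condition on a $W_0$ satisfying (a)–(c). For $t\le t_0$, (a) gives $|N_t(x)|\le(\rho+t_0)/\kappa\le2\epsilon$. By (1) and balancedness, each of the $8r$ images satisfies

$$\mathbb E_t\lambda_t(x)=\frac{g_0}{8r}(1\pm6\epsilon).\tag{3}$$

**Growth of the blocks $A_j$.** Let $a_j(t)=\max_{p\in A_j}w_t[p]$, and let $\xi_j$ be the amount added to the leader of $A_j$ in step $t$. Then $a_j(t+1)\ge a_j(t)+\xi_j$.

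Let $\tau$ be the first time that $\min_j a_j\le\theta$. A step changes at most one weight per block, so (b) gives $\tau\ge L/10$. Every positive image contains $A_1$ or $A_2$. Hence, before $\tau$, the patterns in $\mathcal P_+\setminus V$ are never selected and keep weights at most $\theta$.

Fix $t<\min\{\tau,t_0\}$, and suppose that the leader of $A_1$ outranks the leader of $A_2$. The other case is symmetric.

The leader of $A_2$ is selected on no negative image. It is selected on every image with background $A_2$ whose positive pattern is outside $V$. By (3),

$$\mathbb E_t\xi_2\ge\frac{g_0}8\cdot0.99(1-6\epsilon)\ge0.06.$$

Let $\nu\in\{0,1,2\}$ be the number of leaders of $B_1,B_2$ that the leader of $A_1$ outranks. It can be selected on at most $\nu$ of the two hard negative backgrounds. When the positive pattern is outside $V$, it is selected on background $A_1$, and also on $A_1\cup B$ if $\nu=2$. Thus

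$$\mathbb E_t\xi_1\ge\frac{g_0}8\Big[0.99(1-6\epsilon)(1+\mathbb 1\{\nu=2\})-(1+6\epsilon)\nu\Big]\ge-0.004.$$

Let $\phi_j=e^{-\gamma(a_j(t)-\theta)}$ and $\Phi_t=\phi_1+\phi_2$. Using (2) and $\phi_2\ge\phi_1$,

$$\mathbb E_t\Phi_{t+1}\le\phi_1(1+0.005\gamma)+\phi_2(1-0.059\gamma)\le(1-\gamma/40)\Phi_t.$$

Since $\Phi_0\le2$, it follows that $\mathbb E[\Phi_t\mathbb 1\{\tau\ge t\}]\le2e^{-\gamma t/40}$ for $t\le t_0$. Now $\Phi_\tau\ge1$ and $\theta>0$, so Markov's inequality gives

$$\mathbb P(\tau\le t_0)\le\sum_{t\ge L/10}2e^{-\gamma t/40},\qquad \mathbb P\Big(\tau\ge t_0,\ \min_ja_j(t_0)\le\frac{t_0}{50}\Big)\le2e^{-\gamma t_0/200}.$$

Both are negligible. We may therefore assume that $a_1(t_0),a_2(t_0)\ge t_0/50$.

**The other weights.** At any time, at most one pattern of each block has weight above $\rho$. This follows by induction from (a), because only the leader changes.

Negative patterns and unused spurious patterns never gain weight. In one step, a positive pattern gains at most the $\mu_t$-mass of the images containing it. This mass has mean at most $1/r\le\epsilon$. By Hoeffding's inequality and a union bound, all positive patterns have weight at most $\rho+2\epsilon t_0$ at time $t_0$, except with negligible probability.

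It remains to bound $h(t)=\max_{p\in B_j}w_t[p]$. Let $\zeta_t$ be the amount added to the leader of $B_j$. Suppose that $h(t)>\rho+1$. Then the leader does not change in this step, and $h(t+1)=h(t)+\zeta_t$.

Let $\nu$ now be the number of leaders of $A_1,A_2$ that this leader outranks. It can be selected on at most $\nu$ positive backgrounds. It outranks all negative patterns, so it is always selected on background $B_j$, and also on $B_j\cup A$ if $\nu=2$. By (3),

$$\mathbb E_t\zeta_t\le\frac{g_0}8\Big[(1+6\epsilon)\nu-(1-6\epsilon)(1+\mathbb 1\{\nu=2\})\Big]\le3\epsilon.$$

By the maximal Azuma–Hoeffding inequality, all partial sums of $\zeta_t-\mathbb E_t\zeta_t$ up to time $t_0$ have absolute value at most $\epsilon t_0$, except with negligible probability. Summing from the step after the last time that $h\le\rho+1$ gives

$$h(t_0)\le\rho+2+3\epsilon t_0+2\epsilon t_0\le7\epsilon t_0.$$

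Let $q_j$ be the leader of $A_j$ at time $t_0$. We have shown that $t_0/50\le w[q_j]\le\rho+t_0\le\kappa/1000$, and that every other weight is at most $t_0/100$. ∎

The remaining lemmas hold for every $r\ge1$. Fix a time $t_1$ and a number $G$ with $2<G\le\kappa/1000$, and condition on the history up to $t_1$. Call a filter *good* if it is $G$-masked at time $t_1$, and *bad* otherwise. Put

$$\Delta_t=\frac1{\kappa k}\sum_{v\text{ bad}}\big(\|v_0\|_\infty+2t\big).$$

We define a *reference process* $(\alpha_1,\alpha_2,\beta_1,\beta_2)$. It is zero at time $t_1$ and is driven by the actual coefficients $\lambda_t$. In step $t$:

* $\alpha_j$ gains the $\lambda_t$-mass of the backgrounds $A_j$ and $A_j\cup B$.
* $\beta_j$ gains the $\lambda_t$-mass of the backgrounds $B_j$ and $B_j\cup A$.
* The larger of $\alpha_1,\alpha_2$ loses the $\lambda_t$-mass of the hard negative images.
* The larger of $\beta_1,\beta_2$ loses the $\lambda_t$-mass of the hard positive images.

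The larger coordinate is determined before the step, with ties resolved in favor of index $1$. Write $\bar\alpha=\max_j\alpha_j$ and $\bar\beta=\max_j\beta_j$. Define $z_t(x)$ by the background of $x$:

| Background | $A_j$ | $A_j\cup B$ | $B_j$ | $B_j\cup A$ |
|---|---|---|---|---|
| $z_t(x)$ | $\alpha_j$ | $\alpha_j-\bar\beta$ | $\beta_j$ | $\beta_j-\bar\alpha$ |

Let $T$ be the first time that one of the four coordinates is below $-G/2$.

**Lemma A.2.** *The following hold for $t_1\le t<T$.*

1. *In every good filter, the weights of $q_1,q_2$ are positive and exceed all its other weights.*
2. *If $\Delta_t\le10^{-3}$, then $|yN_t(x)-z_t(x)/\kappa|\le0.01$ for all $8r$ images.*
3. *If $x$ is a hard positive image and $x'$ is a hard negative image, then $N_t(x)-N_t(x')\le\Delta_t$.*

*Proof.* Fix a good $w$. Let $m_1\le m_2$ be the two numbers $w_{t_1}[q_1],w_{t_1}[q_2]$ in increasing order, and put $e_j=w_t[q_j]-\alpha_j$. We prove by induction that

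$$e_1+e_2=m_1+m_2,\qquad e_1,e_2\in[m_1-1,m_2+1],\tag{4}$$

and that no weight outside $\{q_1,q_2\}$ has increased since time $t_1$.

Assume this at a time $t<T$. Then for every $p\notin\{q_1,q_2\}$,

$$w_t[q_j]\ge m_1-1-G/2>m_1-G\ge\max\{0,w_t[p]\}.$$

This is part 1. So $w$ selects $q_j$ on positive images containing $A_j$, and the higher ranked of $q_1,q_2$ on hard negative images. Easy negative images can only lower other weights.

Consequently $w[q_j]$ and $\alpha_j$ have the same gains, and the two pairs lose the same amount $s\le1$. If they lose it at the same index, then $e_1,e_2$ do not change. Otherwise, say that the filter loses at index $1$ and the reference at index $2$. Then $w_t[q_1]\ge w_t[q_2]$ and $\alpha_2\ge\alpha_1$, so $e_1\ge(m_1+m_2)/2\ge e_2$. The step replaces $(e_1,e_2)$ by $(e_1-s,e_2+s)$, which preserves (4). This completes the induction.

For part 2, define the reference response of a $w$ filter to be $\alpha_j$ on positive images containing $A_j$, $\bar\alpha$ on hard negative images, and $0$ on easy negative images. Define it symmetrically for $u$. By (4) and the definition of masking, the response of a good filter exceeds its reference response by a number in $[0,\kappa/1000+1]$. A bad filter $v$ has response in $[0,\|v_0\|_\infty+t]$, and reference responses have absolute value at most $t$. Averaging gives

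$$|yN_t(x)-z_t(x)/\kappa|\le10^{-3}+1/\kappa+\Delta_t\le0.01.$$

For part 3, part 1 gives $f(w,x)\le f(w,x')$ for good $w$ and $f(u,x)\ge f(u,x')$ for good $u$. The bad filters contribute at most $\Delta_t$ to the difference. ∎

The next lemma shows that masks persist under either loss.

**Lemma A.3.** *Let $J\le e^{\kappa/10^6}$ be a positive integer with $\Delta_{t_1+J}\le10^{-3}$. Then $\mathbb P(T\le t_1+J)\le6e^{-G/2000}$.*

*Proof.* Fix $t_1\le t<\min\{T,t_1+J\}$, and say that $\alpha_1$ is the larger of $\alpha_1,\alpha_2$. Let $\psi_t=e^{-\gamma\alpha_1}+e^{-\gamma\alpha_2}$.

Suppose first that $\alpha_1\le0.01\kappa$. All four coordinates are at least $-\kappa/2000$. By Lemma A.2(2), $yN_t\le0.021$ on positive images and $yN_t\ge-0.021$ on hard negative images. By (1), the expected increment of $\alpha_2$ is at least

$$\tfrac14(1-\epsilon)(g_0-0.021)\ge0.11,$$

and the expected increment of $\alpha_1$ is at least

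$$\tfrac14\big[(1-\epsilon)(g_0-0.021)-(1+\epsilon)(g_0+0.021)\big]\ge-0.011.$$

By (2) and $\alpha_2\le\alpha_1$, we get $\mathbb E_t\psi_{t+1}\le\psi_t$.

Suppose instead that $\alpha_1>0.01\kappa$. The coordinate $\alpha_2$ cannot decrease in this step. Hence

$$\psi_{t+1}\le\psi_t+e^{-\gamma(0.01\kappa-1)}\le\psi_t+e^{-\kappa/10^6}.$$

The same estimates hold for $\beta_1,\beta_2$. Let $\Psi_t$ be the sum of all four exponentials. Then $\mathbb E\Psi_{\min\{T,t_1+J\}}\le4+2Je^{-\kappa/10^6}\le6$. Since $\Psi_T\ge e^{\gamma G/2}$, Markov's inequality finishes the proof. ∎

For the hinge loss the masks become permanent.

**Lemma A.4.** *Suppose that all filters are good and the loss is the hinge loss. Then $\mathbb P(T<\infty)\le6e^{-G/2000}+16e^{-\epsilon^2\kappa/16}$.*

*Proof.* Here $\Delta_t=0$. Let $t_2=t_1+\lceil7.2\kappa\rceil$. By Lemma A.3, $T>t_2$ except with probability $6e^{-G/2000}$.

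Apply the maximal Hoeffding inequality to the masses of the eight backgrounds. Except with probability $16e^{-\epsilon^2\kappa/16}$, all their partial sums on $[t_1,t_2)$ are within $\epsilon\kappa/2$ of their means. By balancedness, on every interval $I\subseteq[t_1,t_2)$ each background then has total $\mu_t$-mass $|I|/8\pm2\epsilon\kappa$. We show that these two events imply $T=\infty$.

**Reaching the invariant set.** We claim that for $t_1\le t\le t_2$, each of the four coordinates equals $(t-t_1)/8\pm0.002\kappa$. Suppose that this holds before time $t$. Then Lemma A.2(2) shows that all margins were below $1$ at those times, so $\lambda=\mu$ in those steps. Four backgrounds add to $\alpha_1+\alpha_2$ and two subtract from it. Therefore

$$\alpha_1+\alpha_2=(t-t_1)/4\pm12\epsilon\kappa.$$

If $\alpha_1>\alpha_2$ at time $t$, consider the last earlier time at which $\alpha_1\le\alpha_2$. One step later the difference is at most $1$, and from then on all losses fall on $\alpha_1$. Thus $\alpha_1-\alpha_2\le1+8\epsilon\kappa$. The same argument applies with the indices exchanged, and to $\beta$. This proves the claim. At time $t_2$, all four coordinates lie in $[0.89\kappa,0.91\kappa]$.

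**Invariance.** Divide the four coordinates by $\kappa$, and let $\Sigma$ be their sum. Hard images leave $\Sigma$ unchanged and easy images can only increase it. Hence $\Sigma$ is nondecreasing, and $\Sigma\ge3.56$ from time $t_2$ on. We show by induction that, for every sequence of later batches,

$$\text{all four coordinates lie in }[0,\ \Sigma/2+0.51].\tag{5}$$

This holds at $t_2$. While it holds, Lemma A.2(2) applies. A step moves each rescaled coordinate by at most $0.001$.

If $\beta_j$ increases, some negative image containing $B_j$ has margin below $1$. Whether that image is easy or hard,

$$\beta_j<\bar\alpha+1.01\le\Sigma-\beta_j+1.01.$$

So $\beta_j<\Sigma/2+0.505$, and the upper bound in (5) survives the step.

If an $\alpha$ coordinate decreases, it equals $\bar\alpha$, and some hard negative image has margin below $1$. Then $\min_j\beta_j<\bar\alpha+1.01$. Using (5) for $\bar\beta$,

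$$\Sigma\le2\bar\alpha+\min_j\beta_j+\bar\beta<3\bar\alpha+\Sigma/2+1.52.$$

So $3\bar\alpha>1.78-1.52$, which gives $\bar\alpha>0.08$. The lower bound in (5) survives the step. The other two cases are symmetric. Thus (5) always holds, and $T=\infty$. ∎

### A.3 Finishing the Proof of Theorem 5.1

Take $t_1=t_0\le\kappa$ and $G=t_0/100\ge10^{-6}\kappa$. By Lemma A.1, each filter is bad with negligible probability $\pi$. The failure probabilities in Lemmas A.3 and A.4 are also negligible. Choose $c$ small and then $C$ large, so that these three probabilities are at most $K^{-6}$, and so that $K\ge1000$ and $K\kappa\le e^{\kappa/10^6}$.

By Lemma A.2(3), at any time $t_1\le t<T$, either all hard positive images or all hard negative images satisfy $yN_t(x)\le\Delta_t/2$. Each of these sets has probability $1/4$. Hence

$$\mathbb P_{\mathcal D^*}\big(yN_t(x)\le\Delta_t/2\big)\ge1/4.\tag{6}$$

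**Part 1.** With probability at least $1-2K\pi$, all filters are good, so $\Delta_t=0$. By Lemma A.4, $T=\infty$ except with further probability $K^{-6}$. Now apply (6) and Lemma A.2(1).

**Part 2.** We have $\mathbb E\|v_0\|_\infty^2\le d(\kappa/d)^2\le\kappa^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Delta_{\lfloor K\kappa\rfloor}\le2(\sqrt\pi+2K\pi)\le6K^{-3}.$$

So $\Delta_t\le1/K$ for all $t\le K\kappa$, except with probability $6K^{-2}$. This event is determined at time $t_1$. By Lemma A.3, $T>K\kappa$ except with further probability $K^{-6}$. The margin statement now follows from (6).

For the loss, pair the hard positive images with the hard negative ones. By convexity and Lemma A.2(3), each pair has average loss at least $\ell(\Delta_t/2)$. The hard images have total probability $1/2$, so the test loss is at least $\frac12\ell(1/K)\ge\ell(0)/3$ for $t_1\le t\le K\kappa$.

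For $t<t_1$, event (a) in the proof of Lemma A.1 gives $|N_t|\le2\epsilon$, so the test loss is at least $\ell(2\epsilon)\ge\ell(0)/3$. This event fails with negligible probability, which we may also take to be at most $K^{-6}$. In both parts the total failure probability is below $1/K$. ∎

## B Proof of Theorem 5.2

We keep the units of Section A, so the initial weights have standard deviation at most $1/d$. Consider the event that all initial weights have absolute value at most $1$, that every $w$ satisfies

$$\max_{q\in A_j}w_0[q]>\max\Big\{0,\min_{p\in\mathcal P_+}w_0[p]\Big\}\qquad(j=1,2),\tag{7}$$

and that every $u$ satisfies the symmetric condition. It fails with probability at most

$$4kd\,e^{-d^2/2}+4k\left(2^{-b}+\binom{b+r}{r}^{-1}\right).$$

This is at most $1/2$ if $c_r$ is small and $d_r$ is large.

Let $G=10^4$ and write $\mathcal P_+=\{p_1,\dots,p_r\}$. Consider the following opening sequence of examples.

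1. In round $i=1,\dots,r$, each of the two easy images containing $p_i$ appears $3^i$ times.
2. Each of the two easy images containing $p_1$ appears $G$ more times.
3. The same is done for the negative class.

Its length $t_1$ depends only on $r$. It occurs with probability at least $(9r)^{-t_1}$, independently of $W_0$. For large $d$ we have $1+t_1\le\kappa/1000$, so all margins stay below $1$ and every example in the sequence causes an update.

Fix $w$, and let $p_i$ be its lowest ranked positive pattern at initialization. Before round $i$, every positive pattern has weight at most $1+2\cdot3^{i-1}\le3^i$. The weight of $p_i$ has not changed, and the leaders of $A_1,A_2$ have not lost weight. By (7), the filter selects these leaders throughout round $i$. Both then have weight above $3^i$, and all other weights are at most $3^i$.

The filter therefore selects the leaders on all later positive images of the sequence, and step 2 raises each by $G$. The easy negative images only lower weights outside $A$. So $w$ is $G$-masked at time $t_1$. The same argument applies to every $u$, since the easy positive images do not change its weights on $B\cup\mathcal P_-$ and can only lower the others.

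By Lemma A.4, $T=\infty$ with conditional probability at least $1-6e^{-5}-16e^{-\epsilon^2d/16}\ge1/2$. As in Section A.3, Lemma A.2 then gives the conclusion. The total probability is at least $(9r)^{-t_1}/4$, and we decrease $c_r$ if needed. ∎

## C Proof of Theorem 6.1

We return to the original units. Let $\nabla N_t(x)$ be the matrix with rows $\mathrm{sel}(w_t^{(i)},x)$ and $-\mathrm{sel}(u_t^{(i)},x)$. In the Frobenius inner product, $\langle\nabla N_t(x),W_t\rangle=N_t(x)$ and $\|\nabla N_t(x)\|^2\le2k$. The next lemma is the perceptron argument.

**Lemma C.1.** *Use the hinge loss and $\eta\le1/k$. Suppose that $y\langle\nabla N_t(x),U\rangle\ge3$ for all images $x$ and all $t<T$. Then $\sum_{t<T}\mathrm{cost}_t\le\|W_0-U\|^2/(2\eta)$.*

*Proof.* We have $\mathrm{cost}_t=\sum_x\lambda_t(x)(2-yN_t(x))$ and $\sum_x\lambda_t(x)\le1$. Expanding the square gives

$$\|W_{t+1}-U\|^2-\|W_t-U\|^2\le2\eta\sum_x\lambda_t(x)\big(yN_t(x)-3\big)+2k\eta^2\sum_x\lambda_t(x)\le-2\eta\,\mathrm{cost}_t.$$

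Now sum over $t$. ∎

Call $w$ *lucky* if all positive patterns have positive weight and outrank all other patterns. Define lucky $u$ symmetrically. A lucky $w$ stays lucky: positive images raise only weights in $\mathcal P_+$, and negative images lower only weights outside it.

At initialization, the top $r$ patterns are those of $\mathcal P_+$ with probability $1/\Lambda$. Independently of the ranking, at least $r\le d/2$ weights are positive with probability at least $1/2$. Let $I_+,I_-$ be the sets of initially lucky $w$ and $u$ filters. By Chernoff's bound, both have size at least $k/(4\Lambda)$, except with probability $2e^{-k/(16\Lambda)}\le\delta/2$. By the chi-squared tail bound, $\|W_0\|^2\le8kd\sigma_g^2\le8/k$, except with probability $e^{-kd}\le\delta/2$.

Let $U$ have rows $\frac3{|I_+|}\sum_{p\in\mathcal P_+}p$ on $I_+$, rows $\frac3{|I_-|}\sum_{p\in\mathcal P_-}p$ on $I_-$, and zero rows elsewhere. Then $y\langle\nabla N_t(x),U\rangle=3$ for all $t$ and $x$, and $\|U\|^2\le72r\Lambda/k$. By Lemma C.1, the total cost is at most

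$$\frac{\|W_0\|^2+\|U\|^2}{\eta}\le\frac{80r\Lambda}{k\eta}.\qquad∎$$

## D Proof of Theorem 7.1

Let $R=2048d^3/k$. Call a filter *stable* if its $d$ initial weights and the number $0$ are pairwise more than $2R$ apart. Each difference is Gaussian with standard deviation at least $\sigma_g$. So a filter is unstable with probability at most $2d^2R/\sigma_g$.

Put $M=8kd^2R/\sigma_g=O(d^{5.5}\sqrt k)$. If $C'$ is large, then $M\le k/(8d)$ and $2RM\le1$. There are at most $2^d$ images. We use three events.

* At most $M$ filters are unstable. By Chernoff's bound, this fails with probability at most $e^{-M/6}$.
* For every image, at least $k/(4d)$ filters of the matching sign initially select its discriminative pattern. Each does so with probability at least $1/(2d)$, so this fails with probability at most $2^de^{-k/(16d)}$.
* For every image, $|N_0(x)|\le3$. The function $W\mapsto N_W(x)$ is $\sqrt{2k}$-Lipschitz and has mean zero at initialization. By Gaussian concentration, this fails with probability at most $2^{d+1}e^{-9d/4}$.

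Since $d\ge3$, these probabilities sum to at most $e^{-d}$ when $C'$ is large. Assume that all three events hold.

Let $U^*$ have every $w$ row equal to $\sum_{p\in\mathcal P_+}p$ and every $u$ row equal to $\sum_{p\in\mathcal P_-}p$. Set $U=W_0+(64d/k)U^*$. Since $2r\le d$, we have $\|W_0-U\|^2/2\le R$.

We prove by induction that $y\langle\nabla N_t(x),U\rangle\ge3$ for all $t$ and $x$. Suppose that this holds before time $t$. By Lemma C.1, each weight has moved by at most $\eta\sum_{s<t}\mathrm{cost}_s\le R$. Hence every stable filter makes the same selections as at initialization, and

$$y\langle\nabla N_t(x),U^*\rangle\ge\frac k{4d}-M\ge\frac k{8d}.$$

For an unstable filter $v$, the number $v_0\cdot\mathrm{sel}(v_t,x)$ is within $2R$ of $f(v_0,x)$. So

$$|\langle\nabla N_t(x),W_0\rangle|\le|N_0(x)|+2RM\le4.$$

Together these give $y\langle\nabla N_t(x),U\rangle\ge8-4\ge3$, which completes the induction. Lemma C.1 now bounds the total cost by $R/\eta=2048d^3/(k\eta)$. ∎
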